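# How Much Is Randomization Worth in Multiclass Adversarial Classification? A Dichotomy from Complexity Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more classes, a randomized classifier can be more robust than every deterministic one. Existing explanations rely on conflicts between data points and ignore the cost of evaluating a classifier. We determine the worth of randomization, measured as the factor by which the attack radius must shrink before a deterministic classifier catches up. For unrestricted classifiers, a factor of 2 suffices for every distribution and every norm, and it is optimal. For polynomial-size classifiers and $\ell_p$ attacks in dimension $d$, there is a dichotomy: the factor is $2+o(1)$ if $\mathsf{NP}\subseteq\mathsf{P/poly}$, and $d^{\max\{1/2,1/p\}\pm o(1)}$ otherwise. In the second case, there are $K$-class distributions without any conflict on which an efficient classifier tossing one coin has adversarial accuracy $1/2$, while all efficient deterministic classifiers stay arbitrarily close to the chance level $1/K$, even against polynomially smaller attacks. Randomization can therefore improve robustness for purely computational reasons.

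## 1 INTRODUCTION

Whether a defense against adversarial examples should be randomized has been debated for years. Game-theoretic arguments favor randomization (Pinot et al., 2020), while experiments suggest that randomized defenses can be made deterministic at little cost (Lucas et al., 2023). For two classes, a sufficiently rich family of deterministic classifiers is known to be as good as the randomized ones (Gnecco Heredia et al., 2023).

This fails with $K\ge3$ classes (Feige et al., 2018; García Trillos et al., 2023; Dai et al., 2023). Gnecco Heredia et al. (2025) express the *randomization gap* of a finite distribution as the difference between a fractional and an integral packing number of its conflict hypergraph. They identify the structures that a positive gap requires, and they construct gaps close to $1/2$. Zhang et al. (2026) treat countable supports and show that the largest gap is $1/2-1/K$.

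These results leave two issues aside. First, they compare classifiers at the same radius, so they do not say whether the advantage survives when the deterministic classifier faces a weaker attacker. Second, they optimize over all measurable functions. When the classes are well separated, as they are in common image datasets (Yang et al., 2020), the gap is zero because some classifier is perfectly robust. That classifier may be impossible to evaluate efficiently. This leads to our question:

**By how much must the attack radius be reduced before a deterministic classifier of comparable complexity matches a given randomized one?**

We answer it for every $\ell_p$ norm and every fixed $K$, up to a factor $d^{o(1)}$. Throughout, $\gamma:=\max\{1/2,1/p\}$.

**Contribution 1: Without computational limits, randomization is worth a factor 2.** On every Borel distribution, any randomized classifier at radius $\epsilon$ is matched by a deterministic one at radius $\epsilon/2$. The constant is optimal (Section 3). We also prove the conjecture of Gnecco Heredia et al. (2025) that positivity of the gap cannot be tested in polynomial time unless $\mathsf P=\mathsf{NP}$.

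**Contribution 2: Efficient derandomization.** A polynomial-size randomized classifier can be replaced by a polynomial-size deterministic one, losing $\delta$ in accuracy and a factor $O(d^\gamma/\delta)$ in radius. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, a factor $2+\delta$ suffices (Section 4).

**Contribution 3: A computational randomization gap.** Our main result shows that the exponent $\gamma$ is optimal for $K\ge 3$ whenever $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ (Section 5). More generally, every labelled graph can be hidden in a distribution without conflicts. Efficient deterministic and randomized classifiers then attain its integral and fractional packing numbers, respectively, and cannot exceed them. This holds over a range of radii whose endpoints have ratio $d^{\gamma-\eta}$, for any $\eta>0$.

## 2 PRELIMINARIES

**Notations.** We write $[K]=\{1,\dots,K\}$, $\Delta^K$ for the probability simplex, $d_H$ for the Hamming distance, and $t_+=\max\{t,0\}$. Unless stated otherwise, $\mathcal X=[0,1]^d$, $p\in[1,\infty]$ is fixed, and $B(x,\epsilon)=\{z\in\mathcal X:\|z-x\|_p\le\epsilon\}$.

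**Adversarial accuracy.** A randomized classifier is a Borel map $f:\mathcal X\to\Delta^K$. It is deterministic if its values are vertices of the simplex, which we identify with labels. For a Borel distribution $\mu$ on $\mathcal X\times[K]$, set
$$a_f(x,y,\epsilon)=\inf_{z\in B(x,\epsilon)}f_y(z),\qquad \mathcal A(f,\mu,\epsilon)=\mathbb E_{(x,y)\sim\mu}\,a_f(x,y,\epsilon).$$
Thus the attacker knows $f$ but moves before the coins are tossed. The strict sublevel sets of $a_f$ are projections of Borel sets, so $a_f$ is universally measurable. The optimal accuracies are denoted $\mathcal A^*_{\rm det}$ and $\mathcal A^*_{\rm rand}$, and the randomization gap is $\mathrm{rg}=\mathcal A^*_{\rm rand}-\mathcal A^*_{\rm det}$.

**Classifiers of bounded size.** A classifier has *size* $s$ if, for some $b\ge 1$, its label is computed from $(\lfloor2^bz_j\rfloor)_{j\le d}$ and fair coins by a Boolean circuit with at most $s$ gates, inputs included. Deterministic classifiers use no coins. We write $\mathcal A^{s}_{\rm det}(\mu,\epsilon)$ and $\mathcal A^{s}_{\rm rand}(\mu,\epsilon)$ for the optimal accuracies at size $s$.

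The circuit may depend on $\mu$ arbitrarily, so our lower bounds hold for any training method and any amount of data. They only involve inputs with $O(\log d)$ bits per coordinate. Hence they also cover polynomial-size ReLU networks with weights of polynomial bit length. The assumption $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ says that SAT has no polynomial-size circuits.

**Graph theoretical terminology.** A *labelled graph* is a finite graph $G=(V,E)$ with a probability vector $\omega$ on $V$ and labels $y_i\in[K]$ that differ on adjacent vertices. We denote by $\mathrm{IP}(G,\omega)$ the largest weight of an independent set. The fractional packing number of its clique hypergraph $C_G$ is
$$\mathrm{FP}(C_G,\omega)=\max\Big\{\omega^Tq:\ q\ge0,\ \sum_{i\in Q}q_i\le1\text{ for every clique }Q\Big\}.$$

Points of a finite distribution *conflict* at level $\epsilon$ if their labels are distinct and their $\epsilon$-balls share a point. These sets form the conflict hypergraph. Its integral and fractional packing numbers equal $\mathcal A^*_{\rm det}$ and $\mathcal A^*_{\rm rand}$ (Dai et al., 2023; Gnecco Heredia et al., 2025).

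## 3 WITHOUT COMPUTATIONAL LIMITS, RANDOMIZATION IS WORTH A FACTOR 2

**Theorem 3.1.** *Consider any norm, with $\mathcal X=[0,1]^d$ or $\mathcal X=\mathbb R^d$.*

*a) For every Borel distribution $\mu$, every $\epsilon>0$ and every randomized classifier $f$, there is a deterministic classifier $h$ with $\mathcal A(h,\mu,\epsilon/2)\ge\mathcal A(f,\mu,\epsilon)$. Hence*
$$\mathcal A^*_{\rm det}(\mu,\epsilon)\le\mathcal A^*_{\rm rand}(\mu,\epsilon)\le\mathcal A^*_{\rm det}(\mu,\epsilon/2).$$

*b) If $d\ge2$ and $1\le c<2$, there are a finite three-class distribution $\mu$ and $\epsilon>0$ with $\mathcal A^*_{\rm det}(\mu,\epsilon/c)<\mathcal A^*_{\rm rand}(\mu,\epsilon)$.*

In particular, randomization can only recover accuracy that deterministic classifiers lose between the radii $\epsilon/2$ and $\epsilon$. The proof, in Appendix A, uses exponential clock rounding (Kleinberg and Tardos, 2002; Buchbinder et al., 2013).

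**Hardness of an exact characterization.** Gnecco Heredia et al. (2025) show that comparing the gap with a threshold given in the input is hard. They conjecture that testing its positivity is hard too. This holds already with three classes.

**Proposition 3.2.** *Let $p\ge1$ be rational or infinite. Deciding whether $\mathrm{rg}(\mu,\epsilon)>0$ is $\mathsf{coNP}$-hard, even for uniform distributions on finite sets with $K=3$.*

## 4 DERANDOMIZING EFFICIENT CLASSIFIERS

The classifier of Theorem 3.1 is defined through a search over balls, so it need not be efficient when $f$ is. The next result gives three efficient substitutes.

**Theorem 4.1.** *Let $f$ be a randomized classifier of size $s$, let $\mu$ be a Borel distribution, and let $\epsilon>0$ and $\delta\in(0,1)$. Each of the following guarantees is met by some deterministic classifier $h$ of size $\mathrm{poly}(s,K,1/\delta,\log(2+1/\epsilon))$.*

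*a) $\mathcal A\big(h,\mu,\frac{\delta\epsilon}{26\,d^{\gamma}}\big)\ge\mathcal A(f,\mu,\epsilon)-\delta$.*

*b) $\mathcal A\big(h,\mu,\frac{\epsilon}{2+\delta}\big)\ge\mathcal A(f,\mu,\epsilon)-\delta$, provided that $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*c) $1-\mathcal A(h,\mu,\epsilon)\le(2-\frac2K)\big(1-\mathcal A(f,\mu,\epsilon)\big)+\delta$.*

Part a) combines the clocks with smoothing by noise, in the spirit of Cohen et al. (2019). Part c) is a circuit version of the threshold rounding used by Zhang et al. (2026). It shows that derandomization is essentially free when $K=2$. The proofs are in Appendix B.

For $K\ge3$, one can thus pay either a factor of order $d^\gamma$ in radius or a factor $2-2/K$ in risk. We show next that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no worst-case compromise between these two options exists.

## 5 THE COMPUTATIONAL RANDOMIZATION GAP

### 5.1 Every graph can be hidden in a distribution without conflicts

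**Theorem 5.1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $p\in[1,\infty]$, $\eta\in(0,1/2)$ and a labelled graph $G$ with weights $\omega$. There is a constant $C$ such that, for every $c\ge C$, there are arbitrarily large $d$, a finite distribution $\mu$ on $[0,1]^d\times[K]$ and $\epsilon\ge1/(8d)$ with the following properties.*

*a) No two points of $\mu$ conflict at level $\epsilon$. In particular, $\mathcal A^*_{\rm det}(\mu,\epsilon)=1$ and $\mathrm{rg}(\mu,\epsilon)=0$.*

*b) For every radius $\rho\in[\epsilon/d^{\gamma-\eta},\epsilon]$ and every size $s\in[d^C,d^c]$,*
$$\big|\mathcal A^s_{\rm det}(\mu,\rho)-\mathrm{IP}(G,\omega)\big|\le d^{-c},\qquad\big|\mathcal A^s_{\rm rand}(\mu,\rho)-\mathrm{FP}(C_G,\omega)\big|\le d^{-c}.$$

The constant $C$ does not depend on $c$. Letting $c\to\infty$ therefore gives a single sequence of distributions that works against all polynomial size bounds.

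**Proof technique.** The main step is to encode a bit as a string of length $L$ in two different modes.

- In the *hard* mode, the bit can be decoded efficiently after any $L^{1-\theta}$ flips.
- In the *soft* mode, $L^\theta$ flips turn an encoding of $0$ into an encoding of $1$.

Each of the two soft strings, seen alone, is computationally indistinguishable from a hard one. The encoding uses a linear code that may or may not contain a very light codeword, together with a mechanism that turns errors into erasures.

We then represent $G$ as an intersection graph of subcubes of $\{0,1\}^m$. A data point encodes the fixed coordinates of its subcube in the hard mode, and the free coordinates in the soft mode. Even a strong attacker cannot move the decoded word out of the subcube, so both packing numbers are attainable.

Even a weak attacker, however, reaches the whole subcube. An efficient classifier performs as it would if all coordinates were soft, and in that situation the conflicts of $G$ are real. This gives the matching upper bounds. The complete proof is in Appendix C.

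### 5.2 The largest possible gap and the exact exponent

**Corollary 5.2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix $p$, $K\ge3$ and $\eta,\delta\in(0,1/2)$. For infinitely many $d$, there are distributions $\mu_d$ without conflicts at levels $\epsilon_d\ge 1/(8d)$ such that:*

*a) a polynomial-size classifier tossing one coin has clean accuracy $1$ and adversarial accuracy at least $1/2$ at radius $\epsilon_d$;*

*b) every polynomial-size family of deterministic classifiers has adversarial accuracy at most $1/K+\delta$ at radius $\epsilon_d/d^{\gamma-\eta}$, for all large such $d$.*

The level $1/2$ is not essential. Give the graph used in the proof total weight $2t$, and add an isolated vertex of weight $1-2t$. The randomized risk is then at most $t$, and the deterministic risk is at least $(2-2/K-2\delta)t$. So the factor in Theorem 4.1 c) cannot be improved, even after dividing the radius by $d^{\gamma-\eta}$.

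Let $\kappa(p,K)$ be the infimum of the $\kappa\ge0$ with the following property. For every $\delta>0$, there is a polynomial $P$ such that, for all large $d$ and all $s,\mu,\epsilon$,
$$\mathcal A^{s'}_{\rm det}(\mu,\epsilon/d^\kappa)\ge\mathcal A^{s}_{\rm rand}(\mu,\epsilon)-\delta,\qquad\text{where } s'=P\big(s+\log(2+1/\epsilon)\big).$$

**Corollary 5.3.** *For every $p\in[1,\infty]$ and $K\ge2$,*
$$\kappa(p,K)=\begin{cases}0&\text{if }K=2\text{ or }\mathsf{NP}\subseteq\mathsf{P/poly},\\ \max\{1/2,1/p\}&\text{otherwise.}\end{cases}$$

The upper bounds are Theorem 4.1, and the lower bound is Corollary 5.2. This last statement has no unproved hypothesis. It also shows that the assumption of Corollary 5.2 is necessary.

## 6 DISCUSSIONS & RELATED WORK

Randomization has two distinct benefits in multiclass adversarial classification. It resolves real conflicts between data points, which is worth at most a factor 2 in radius. It also resolves conflicts that do not exist but that an efficient classifier cannot rule out, which can be worth a power of the dimension. The second benefit is compatible with $\mathsf{BPP}\subseteq\mathsf{P/poly}$, because a majority vote cannot amplify a success probability of $1/2$.

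**Closely related work.** Our starting point is Gnecco Heredia et al. (2025). We reuse their idea of obtaining large gaps from triangle-free graphs, and our subcubes are a discrete version of their realization of graphs by $\ell_\infty$ balls. Ahmadi et al. (2024) derandomize noise-based defenses by fixing their randomness in advance, and Lucas et al. (2023) study this experimentally. Tramèr (2022) converts a robust detector at radius $\epsilon$ into an inefficient robust classifier at radius $\epsilon/2$. Theorem 3.1 is an analogue of that result for randomization.

Computational obstacles to robustness were established by Bubeck et al. (2018) and Degwekar et al. (2019), and Garg et al. (2020) combine codes and signatures against bounded attackers. These works do not separate efficient randomized classifiers from efficient deterministic ones. By Theorem 4.1 c), no binary task can do so. Our two-mode encoding is inspired by trapdoor commitments (Brassard et al., 1988), and its locks by Lamport (1979). The sharp exponent relies on the hardness of syndrome decoding proved by Song (2026), which improves a polynomial factor first obtained by OpenAI; see also Gao (2026).

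**Open problems.** Our hard distributions are artificial, and it is open whether a computational gap occurs on natural data. Our upper bounds assert that small circuits exist, and they do not address how to learn them. Finally, a factor $d^{o(1)}$ remains between the upper and lower bounds on the radius.

## A SUPPLEMENTARY MATERIAL FOR SECTION 3: RANDOMIZATION IS WORTH A FACTOR 2

Let $T_1,\dots,T_K$ be independent exponential variables with mean 1.

**Lemma A.1.** *If $\nu\in\Delta^K$ and $0\le a\le\nu_y$, then $\Pr[a/T_y>\nu_j/T_j\text{ for all }j\ne y]\ge a$.*

*Proof.* Assume $a>0$. Given $T_y$, the event has probability $\exp(-T_y(1-\nu_y)/a)$. The mean of this quantity is $a/(a+1-\nu_y)\ge a$. ∎

### A.1 Proof of Theorem 3.1

**Proof of a).** Let $\mu_y=\mu(\cdot\times\{y\})$. Choose Borel functions $0\le q_y\le a_f(\cdot,y,\epsilon)$ with $q_y=a_f(\cdot,y,\epsilon)$ $\mu_y$-almost everywhere. Define
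$$D_y=\{x:\ q_y(x)/T_y>f_j(x)/T_j\text{ for all }j\ne y\}.$$
Lemma A.1 gives $\Pr[x\in D_y]\ge q_y(x)$. By Fubini's theorem, we can fix the clocks so that $\sum_y\mu_y(D_y)\ge\mathcal A(f,\mu,\epsilon)$.

Suppose that $x\in D_y$ and $x'\in D_j$, with $j\ne y$ and $\|x-x'\|\le\epsilon$. Then
$$\frac{q_y(x)}{T_y}>\frac{f_j(x)}{T_j}\ge\frac{q_j(x')}{T_j}>\frac{f_y(x')}{T_y}\ge\frac{q_y(x)}{T_y},$$
which is impossible.

By inner regularity, there are $\sigma$-compact sets $D_y'\subseteq D_y$ of the same $\mu_y$-measure. The sets $\bigcup_{x\in D'_y}B(x,\epsilon/2)$ are $\sigma$-compact, and they are pairwise disjoint by the preceding paragraph. Let $h$ equal $y$ on the $y$-th set and $1$ outside these sets. Then $h$ is Borel, and its accuracy at radius $\epsilon/2$ is at least $\sum_y\mu_y(D_y)$.

**Proof of b).** We work in $\mathbb R^d$, since the example can then be scaled into the cube. Take a Euclidean circle of length 1 in the given norm, with a $C^1$ parametrization $\psi:\mathbb R/\mathbb Z\to\mathbb R^d$ such that $\|\psi'\|=1$. Let $n$ be a large odd multiple of 3. Let $\mu$ be uniform on the points $x_i=n\psi(i/n)$, labelled by $i\bmod3$, and set $\epsilon=c/2$.

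Consecutive points are at distance at most 1, so they conflict at level $\epsilon/c=1/2$. As $n$ is odd, $\mathcal A^*_{\rm det}(\mu,\epsilon/c)\le(n-1)/(2n)$.

By uniform continuity of $\psi'$, there is $t_0>0$ such that every arc of length $t\in(0,t_0]$ has a chord longer than $ct/2$. The chords of arcs of length in $[t_0,1/2]$ are bounded below. For large $n$, any two nonconsecutive points are therefore at distance more than $c=2\epsilon$. Hence no input lies in three of the $\epsilon$-balls. Giving probability $1/2$ to the label of each ball that contains the input yields accuracy at least $1/2$. ∎

### A.2 Proof of Proposition 3.2

Given a formula with three literal occurrences per clause, we build a labelled graph. Its vertices are partitioned into cliques called *blocks*, which are joined by edges called *links*.

- Each variable $v$ gives a block $\{v,\bar v\}$, labelled $1,2$.
- Each clause gives a block consisting of its three occurrences, labelled $1,2,3$.
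- Each occurrence $o$ of a literal $\ell$ gives a block $\{o',o''\}$ and links $\{o,o'\}$ and $\{o'',\bar\ell\}$. We choose labels $y_{o'}\ne y_o$ and $y_{o''}\notin\{y_{o'},y_{\bar\ell}\}$.

An independent set that meets every block and contains $o$ must contain $o''$, hence $\ell$. It therefore yields a satisfying assignment. Conversely, given a satisfying assignment, select the true literals, one true occurrence $o$ per clause together with $o''$, and $o'$ for all other occurrences. This set is independent and meets every block.

The only triangles are the clause blocks. So assigning to each vertex the inverse of its block size satisfies all clique constraints. Suppose that the graph is the conflict graph of a uniform distribution, and that each block is a hyperedge. Then $\mathcal A^*_{\rm rand}$ is the number of blocks divided by $|V|$. Hence $\mathrm{rg}>0$ exactly when the formula is unsatisfiable.

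It remains to realize the graph in this way. For $p=\infty$, use one coordinate per nonadjacent pair. It equals $0$ and $1$ at the two vertices of the pair and $1/2$ elsewhere. With $\epsilon=1/4$, a family of balls has a common point exactly when it corresponds to a clique.

For $p<\infty$, let $D=|V|$. Choose binary vectors $z_v$ with exactly $D$ ones each, such that linked vertices share a single one and other pairs share none. This is done with one coordinate per link and private padding coordinates. Put $x_v=(2D\,e_{Q},z_v)$, where $e_Q$ is a basis vector indexed by the block $Q$ of $v$.

Between different blocks, the $p$-th power of the distance is $\Gamma-2$ for linked pairs and $\Gamma$ otherwise, where $\Gamma=2(2D)^p+2D$. Choose a rational $\epsilon$ with $\Gamma-2\le(2\epsilon)^p<\Gamma$. Then $\epsilon\ge D$, so all the balls of block $Q$ contain $(2De_Q,0)$. Dividing the points and $\epsilon$ by $2D$ places the example in the cube. ∎

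## B SUPPLEMENTARY MATERIAL FOR SECTION 4: DERANDOMIZING EFFICIENT CLASSIFIERS

Suppose that $f$ reads its input at precision $2^{-b}$. For $b'\ge b$, let $\bar z=2^{-b'}\lfloor2^{b'}z\rfloor$. Then $f(\bar z)=f(z)$ and $\|z-\bar z\|_p\le d2^{-b'}$. All the choices below satisfy $b'=O(b+\log(2d/\delta)+\log(2+1/\epsilon))$.

We fix randomness as in Adleman (1978). Consider any random procedure that maps grid points to labels. By Hoeffding's inequality and a union bound, there are $\ell=O((db'+\log K)/\delta^2)$ fixed values of its randomness whose empirical label frequencies are within $\delta/4$ of the true probabilities, for every grid point and every label.

**Lemma B.1.** *Let $g_j(z)=(N_j(\bar z)/\ell-\delta/2)_+$, where the integers $N_j\in\{0,\dots,\ell\}$ are computed by a circuit of size $s_0$. Suppose that for each $x$ there is $\nu(x)\in\Delta^K$ with $g_j\le\nu_j(x)$ on $B(x,r)$ for all $j$. Then some deterministic $h$ of size $s_0+\mathrm{poly}(K,\ell)$ satisfies*
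$$\mathcal A(h,\mu,r)\ge\mathbb E_{(x,y)\sim\mu}\inf_{B(x,r)}g_y.$$

*Proof.* Let $h(z)=\arg\max_jg_j(z)/T_j$, breaking ties by index. Fix $(x,y)$ and put $a=\inf_{B(x,r)}g_y$. On the event of Lemma A.1 with $\nu=\nu(x)$, the classifier $h$ equals $y$ throughout $B(x,r)$. This event has probability at least $a$. Hence some value of the clocks gives the stated accuracy. Only the order of the $K(\ell+1)$ possible scores matters, and this order can be hardwired. ∎

### B.1 Proof of Theorem 4.1

**Proof of a).** Put $w=\epsilon d^{-1/p}/2$. Let $\varphi(t)=w^{-1/2}\cos(\pi t/(2w))$ on $[-w,w]$, and $\varphi=0$ elsewhere. Let $\xi$ have density $\Phi^2$, where $\Phi(z)=\prod_j\varphi(z_j)$. Then $\|\xi\|_p\le\epsilon/2$.

We have $\int\varphi^2=1$, $\int\varphi\varphi'=0$ and $\int\varphi'^2=(\pi/2w)^2$. By the Cauchy–Schwarz inequality,
$$d_{TV}(\xi+v,\xi)\le\|\Phi(\cdot-v)-\Phi\|_{L^2}\le\|v\cdot\nabla\Phi\|_{L^2}=\frac{\pi\|v\|_2}{2w}\le\frac{\pi d^\gamma\|v\|_p}{\epsilon}.\tag{1}$$

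Let $\Pi$ clip each coordinate to $[0,1]$, and set $\nu(z)=\mathbb Ef(\Pi(z+\xi))$. Put $r=\delta\epsilon/(26d^\gamma)$, and take $b'$ with $d2^{-b'}\le r$. If $z\in B(x,r)$, then $\|\bar z-x\|_p\le2r\le\epsilon/2$, so $\Pi(\bar z+\xi)\in B(x,\epsilon)$. Together with (1), this gives
$$\nu_y(\bar z)\ge a_f(x,y,\epsilon),\qquad\nu_j(\bar z)\le\nu_j(x)+\delta/4\quad\text{for all }j.$$

Fix $\ell$ samples of $\xi$ and of the coins of $f$ as above, and let $N_j(\bar z)$ count the outputs equal to $j$. These counts have polynomial-size circuits. Indeed, $\bar z$ is on the grid, so clipping $\xi$ to $[-1,1]^d$ and rounding it down to precision $2^{-b'}$ does not change the bits read by $f$.

On $B(x,r)$ we now have $g_j\le\nu_j(x)$ and $g_y\ge a_f(x,y,\epsilon)-\delta$. Lemma B.1 concludes the proof.

**Proof of b).** Let $\hat f$ be the vector of empirical label frequencies of $f$, so that $|\hat f_j-f_j|\le\delta/4$. Put $r=\epsilon/(2+\delta)$ and $\zeta=(\epsilon-2r)/4$, and take $b'$ with $d2^{-b'}\le\zeta$. Approximating the norm gives a polynomial-size test on pairs of grid points that accepts at distances at most $r+2\zeta$ and rejects at distances above $r+3\zeta$. Define
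$$N_j(\bar z)=\min\{\ell\hat f_j(v):\ v\text{ is a grid point and the test accepts }(v,\bar z)\}.$$
Each question "is $N_j(\bar z)\le k$?" is an instance of circuit satisfiability. So $N_j$ has polynomial-size circuits if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Let $z\in B(x,r)$. The point $v=\bar x$ is accepted, so $g_j(z)\le f_j(x)$. Every accepted $v$ is within $2r+4\zeta=\epsilon$ of $x$, so $g_y(z)\ge a_f(x,y,\epsilon)-\delta$. Apply Lemma B.1 with $\nu=f$.

**Proof of c).** Draw $t\in(1/2,1)$ and $J\in[K]$ uniformly and independently. Let $h(z)$ be the label $j$ with $\hat f_j(z)>t$ if there is one, and $J$ otherwise. Put $a=\inf_{B(x,\epsilon)}\hat f_y$.

The classifier is correct on all of $B(x,\epsilon)$ if $t<a$. It is also correct there if $J=y$ and $t\ge1-a$. Its failure probability is thus at most
$$\Big(1-\frac1K\Big)\min\{1,2-2a\}+\frac{(1-2a)_+}{K}\le\Big(2-\frac2K\Big)(1-a).$$
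Use $a\ge a_f(x,y,\epsilon)-\delta/4$, average over $\mu$, and fix the best $J$ and $\lfloor\ell t\rfloor$. ∎

## C SUPPLEMENTARY MATERIAL FOR SECTION 5: THE COMPUTATIONAL RANDOMIZATION GAP

We assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ throughout this section. Two random strings are *$s$-indistinguishable* if every circuit of size $s$ accepts them with probabilities that differ by at most $1/s$. By averaging, the bound persists if the circuit also receives an independent auxiliary input. This input need not be efficiently samplable. We write $|v|$ for the Hamming weight.

### C.1 Indistinguishable decoding instances

**Theorem C.1** (Song, 2026). *Fix $\alpha\in(0,1)$. Given a binary matrix $M$ with $n$ columns, a vector $\tau$ and an integer $k$, it is $\mathsf{NP}$-hard under deterministic polynomial-time many-one reductions to distinguish between the following two cases:*

- *some solution of $Mv=\tau$ over $\mathbb F_2$ has $|v|\le k$;*
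- *every solution has $|v|>n^{1-\alpha}k$.*

Fix $\alpha<1/2$. Linear algebra decides this problem when $k=0$, when $k>n^\alpha$, when $\tau=0$, or when the system has no solution. In the remaining cases we may remove redundant rows and pad with zero rows.

The following problem is therefore $\mathsf{NP}$-hard. An *instance* is a solvable system $I=(M,\tau)$ with $M\in\mathbb F_2^{n\times n}$ and $\tau\ne0$. It is a YES instance if it has a solution of weight at most $n^\alpha$, which we call a *key*. It is a NO instance if all its solutions have weight more than $n^{1-\alpha}$. We fix one key, $\mathrm{key}(I)$, for each YES instance.

**Lemma C.2.** *For every $c_0$, there are arbitrarily large $n$ and $n^{c_0}$-indistinguishable distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ on the YES and NO instances of dimension $n$.*

*Proof.* We use the minimax argument of Lipton and Young (1994). Suppose that the claim fails for all large $n$. Dimensions with no YES instance or no NO instance are trivial. In the others, consider the finite game in which one player picks a circuit $D$ of size $n^{c_0}+1$, and the other picks a YES instance $I$ and a NO instance $I'$. The payoff is $D(I)-D(I')$.

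By assumption, the value of the game is at least $n^{-c_0}$. So a random circuit accepts every YES instance with probability at least $n^{-c_0}$ more than every NO instance. There are at most $2^{n^2+n}$ instances. By Hoeffding's inequality, a threshold vote of $O(n^{2c_0+2})$ fixed circuits decides all of them. This gives $\mathsf{NP}\subseteq\mathsf{P/poly}$, a contradiction. ∎

### C.2 Hard and soft encodings of a bit

**Lemma C.3.** *Fix $\theta\in(0,1/2)$. For every $c_1$, there are arbitrarily large $L$, a circuit $\mathrm{Dec}:\{0,1\}^L\to\{0,1\}$, random strings $H_0,H_1$, and a random pair of strings $(S_0,S_1)$, all of length $L$, such that for $\beta,\beta'\in\{0,1\}$:*

1. *$\mathrm{Dec}(z)=\beta$ whenever $z$ is within Hamming distance $L^{1-\theta}$ of a possible value of $H_\beta$;*
2. *$\mathrm{Dec}(S_\beta)=\beta$ and $d_H(S_0,S_1)\le L^\theta$, always;*
3. *$H_\beta$ and $S_\beta$ are $L^{c_1}$-indistinguishable;*
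4. *all possible values of $H_\beta$ and $S_{\beta'}$ are at distance more than $2L^{1-\theta}$ from each other.*

*The size of $\mathrm{Dec}$ is bounded by a polynomial in $L$ that does not depend on $c_1$.*

*Proof.* Let $\alpha=\theta/4$ and $t=\lceil4/\theta\rceil$. Apply Lemma C.2 with a constant $c_0$ chosen below, and put $N=n^t$.

**The code of an instance.** For $I=(M,\tau)$, let $U=\{v:Mv\in\{0,\tau\}\}$. Define a linear form $\lambda$ on $U$ by $Mv=\lambda(v)\tau$. It is well defined because $\tau\ne0$, and it is nonzero because the system is solvable. Set
$$W=U^{\otimes t}\subseteq\mathbb F_2^N,\qquad\Lambda=\lambda^{\otimes t}.$$

If $I$ is a YES instance, then $w^*=\mathrm{key}(I)^{\otimes t}$ lies in $W$ and satisfies $\Lambda(w^*)=1$ and $|w^*|\le N^\alpha$. If $I$ is a NO instance, then
$$w\in W\ \text{ and }\ \Lambda(w)=1\quad\Longrightarrow\quad|w|>N^{1-\alpha}.\tag{2}$$

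We prove (2) by induction on $t$, the case $t=1$ being the definition. View $w$ as a matrix with rows in $U$. Applying $\lambda$ to each row gives an element of $U^{\otimes(t-1)}$ on which $\lambda^{\otimes(t-1)}$ equals 1. So more than $n^{(t-1)(1-\alpha)}$ rows have $\lambda=1$, and each of them has weight more than $n^{1-\alpha}$.

**Format of the strings.** A string is specified by an instance $I$, a word $w\in W$, and $2N$ further instances $J_{j,a}$, for $j\in[N]$ and $a\in\{0,1\}$. We call the latter *locks*. Each $J_{j,w_j}$ must be a YES instance. The string has two parts.

- The *header* is the list $(I,(J_{j,a})_{j,a})$, protected by a binary code of constant rate that is efficiently encodable and efficiently decodable from a constant fraction of errors (Justesen, 1972). It has length $\Theta(Nn^2)$, so for large $n$ it withstands $N$ errors.
- The *body* consists of the $N$ entries $(w_j,\mathrm{key}(J_{j,w_j}))$, each of $n+1$ bits.

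The total length $L$ satisfies $N\le L=O(N^{1+\theta/2})$. For large $n$, it follows that
$$(n+1)N^\alpha\le L^\theta,\qquad L^{1-\theta}\le N^{1-\alpha}.\tag{3}$$

**The two modes.** To sample $H_\beta$, draw $I\sim\mathcal D_{\rm no}$ and a uniform $w\in W$ with $\Lambda(w)=\beta$. Then draw $J_{j,w_j}\sim\mathcal D_{\rm yes}$ and $J_{j,1-w_j}\sim\mathcal D_{\rm no}$, all independently.

To sample $(S_0,S_1)$, draw $I$ and all $2N$ locks independently from $\mathcal D_{\rm yes}$. Draw a uniform $w\in W$ with $\Lambda(w)=0$. The two strings share their header. The body of $S_0$ uses $w$, and the body of $S_1$ uses $w+w^*$.

**The decoder.** First decode the header. Retain the $j$-th entry $(a,v)$ of the body if $v$ is a key of $J_{j,a}$, and erase it otherwise. By Gaussian elimination, find some $w'\in W$ with $w'_j=a$ at every retained entry, and output $\Lambda(w')$. If any step fails, output 0. This takes size $\mathrm{poly}(L)$, independently of $c_0$.

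**Proof of 1.** By (3), the header is decoded correctly and at most $N^{1-\alpha}$ entries are modified. Unmodified entries are retained. Every retained entry has $a=w_j$, since $J_{j,1-w_j}$ has no key. So the linear system has the solution $w$, and any solution $w'$ satisfies $|w+w'|\le N^{1-\alpha}$. By (2), $\Lambda(w')=\Lambda(w)=\beta$.

**Proof of 2 and 4.** All entries of $S_\beta$ are retained, so it decodes to $\beta$. The strings $S_0$ and $S_1$ differ in $|w^*|\le N^\alpha$ entries, hence in at most $L^\theta$ bits by (3). A hard string and a soft string contain different instances $I$. Their headers are thus distinct words of a code that corrects $N$ errors, and they are at distance more than $2N$.

**Proof of 3.** In $S_\beta$, conditionally on $I$ and the locks, the word used in the body is uniform on $\{w\in W:\Lambda(w)=\beta\}$. Hence $S_\beta$ can be generated efficiently from $I$, fair coins, and the independent locks with their keys, without using $\mathrm{key}(I)$. We may therefore replace $I\sim\mathcal D_{\rm yes}$ by $I\sim\mathcal D_{\rm no}$.

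Next, for $j=1,\dots,N$, we change the distribution of the lock $J_{j,1-w_j}$ from $\mathcal D_{\rm yes}$ to $\mathcal D_{\rm no}$. Its key is never used, and it is drawn independently of $I$, $w$ and the other locks. The final distribution is that of $H_\beta$.

In each of these $N+1$ steps, a distinguisher of size $L^{c_1}$ yields a distinguisher between $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ of size $L^{c_1}+\mathrm{poly}(L)$. Since $L\le n^{t+3}$ for large $n$, we can choose $c_0$ so that this size is at most $n^{c_0}$ and $(N+1)n^{-c_0}\le L^{-c_1}$. ∎

### C.3 From Hamming distance to $\ell_p$ norms

**Lemma C.4.** *Let $d$ be a power of 2. There are $\sigma\ge1/(2d)$ and maps $\Psi:\{0,1\}^d\to\mathcal X$ and $\mathrm{Rd}:\mathcal X\to\{0,1\}^d$ such that, for all $z,z'\in\{0,1\}^d$ and $x\in\mathcal X$,*
$$\|\Psi(z)-\Psi(z')\|_p\le\sigma\,d_H(z,z'),\qquad d_H(\mathrm{Rd}(x),z)\le\big(4\|x-\Psi(z)\|_p/\sigma\big)^{1/\gamma}.$$
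*Both maps have polynomial-size circuits and use $O(\log d)$ bits per real coordinate.*

*Proof.* For $p\le2$, let $\Psi$ be the identity and $\sigma=1$. For $p>2$, let $R$ be the symmetric Sylvester–Hadamard matrix, which has entries $\pm1$ and satisfies $R^2=d\,\mathrm{Id}$. Set
$$\Psi(z)=\tfrac12\mathbf 1+\tfrac1{2d}Rz,\qquad\sigma=\frac{d^{1/p}}{2d}.$$
The first bound follows from the triangle inequality.

In both cases $\Psi$ extends to an affine bijection of $\mathbb R^d$. Let $\mathrm{Rd}$ compute each coordinate of $\Psi^{-1}(x)$ to within $1/4$ and threshold it at $1/2$. With $e=\Psi^{-1}(x)-z$, every wrong coordinate has $|e_j|\ge1/4$. So there are at most $(4\|e\|_{1/\gamma})^{1/\gamma}$ wrong coordinates.

For $p\le2$, we have $1/\gamma=p$ and $e=x-\Psi(z)$. For $p>2$, we have $1/\gamma=2$ and
$$\|e\|_2=2\sqrt d\,\|x-\Psi(z)\|_2\le2d^{1-1/p}\|x-\Psi(z)\|_p=\|x-\Psi(z)\|_p/\sigma.\qquad∎$$

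### C.4 Proof of Theorem 5.1

**Subcubes.** We associate a subcube $F_i\subseteq\{0,1\}^m$ with each vertex $i$, using two kinds of coordinates.

- Each nonadjacent pair $i<j$ has a coordinate that is fixed to 0 in $F_i$, fixed to 1 in $F_j$, and free in the other subcubes.
- Each vertex $i$ has a *private* coordinate that is free in $F_i$ and fixed to 0 in the other subcubes.

A family of these subcubes has a common point exactly when its vertices form a clique. Choose $u_i\in F_i$ whose private coordinate for $i$ equals 1. Then $u_i$ belongs to no other subcube. The number $m$ depends only on $G$.

**The distribution.** Apply Lemma C.3 with $\theta=\eta/3$ and with $c_1$ large in terms of $c$. Let $d$ be the power of 2 in $[mL,2mL)$. Draw a vertex $i\sim\omega$. Independently for each coordinate, draw a copy of $H_\beta$ if it is fixed to $\beta$ in $F_i$, and a copy of $(S_0,S_1)$ if it is free.

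For $u\in F_i$, let $Z_{i,u}\in\{0,1\}^d$ be the concatenation of the $m$ strings that encode the bits of $u$, padded with zeros. We let $\mu$ be the law of $(\Psi(Z_{i,u_i}),y_i)$, and we set
$$r=\sigma mL^\theta,\qquad\epsilon=\tfrac14\sigma L^{(1-\theta)\gamma}.$$
Then $\epsilon\ge1/(8d)$, and $\epsilon/r\ge L^{\gamma-2\theta}/(4m)\ge d^{\gamma-\eta}$ for large $L$. For a data point $x=\Psi(Z_{i,u_i})$, property 2 of Lemma C.3 and Lemma C.4 give
$$\Psi(Z_{i,u})\in B(x,r)\quad\text{for all }u\in F_i,\tag{4}$$
$$d_H(\mathrm{Rd}(z),Z_{i,u_i})\le L^{1-\theta}\quad\text{for all }z\in B(x,\epsilon).\tag{5}$$

**No conflicts.** Suppose that the $\epsilon$-balls of two data points, coming from vertices $i\ne j$, intersect. By (5), their strings are within distance $2L^{1-\theta}$. But the private coordinate of $i$ is soft in the first string and hard in the second. This contradicts property 4 and proves a).

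By monotonicity in the radius and the size, it suffices for b) to prove lower bounds at radius $\epsilon$ and size $d^C$, and upper bounds at radius $r$ and size $d^c$.

**Both packing numbers are attained.** Given an input $z$, apply $\mathrm{Dec}$ to the $m$ parts of $\mathrm{Rd}(z)$ to obtain $u(z)\in\{0,1\}^m$. The set $Q(z)=\{j:u(z)\in F_j\}$ is a clique, possibly empty. By (5) and property 1, it contains $i$ whenever $z$ is within $\epsilon$ of a data point coming from $i$.

Given a fractional packing $q$ of $C_G$, output $y_j$ with probability $q_j$ for each $j\in Q(z)$, and output label 1 with the remaining probability. The accuracy at radius $\epsilon$ is at least $\omega^Tq$. Rounding $q$ down to multiples of $2^{-d}$ allows the use of fair coins and costs at most $2^{-d}$. If $q$ is the indicator of an independent set, the classifier is deterministic. These classifiers have size at most $d^C$, with $C$ independent of $c$.

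**Neither packing number can be exceeded.** Consider a second experiment, in which all $m$ coordinates receive independent soft pairs. It defines strings $Z^*_u$ for all $u\in\{0,1\}^m$ on one probability space.

Fix $i$, and compare the two tuples
$$(Z_{i,u})_{u\in F_i}\qquad\text{and}\qquad(Z^*_u)_{u\in F_i}.\tag{6}$$
On each free coordinate of $F_i$, both use a soft pair. On a coordinate fixed to $\beta$, the first uses only $H_\beta$ and the second uses only $S_\beta$. We replace the fixed coordinates one at a time and apply property 3, treating the other coordinates as independent auxiliary input.

Each test below evaluates $\Psi$ and a classifier of size $d^c$ at most $2^m$ times. For $c_1$ large enough, such a test distinguishes the tuples in (6) with advantage at most $mL^{-c_1}\le d^{-c}$.

Let $h$ be deterministic of size $d^c$, and consider the random set
$$V_h=\{i\in V:\ h(\Psi(Z^*_u))=y_i\text{ for all }u\in F_i\}.$$
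Adjacent vertices have different labels and intersecting subcubes, so $V_h$ is always independent. By (4) and the indistinguishability of the tuples in (6),
$$\begin{aligned}\mathcal A(h,\mu,r)&\le\sum_i\omega_i\Pr\big[h(\Psi(Z_{i,u}))=y_i\text{ for all }u\in F_i\big]\\&\le\mathbb E\sum_{i\in V_h}\omega_i+d^{-c}\ \le\ \mathrm{IP}(G,\omega)+d^{-c}.\end{aligned}$$

Now let $f$ be randomized of size $d^c$, and set $q_i=\min_{u\in F_i}\mathbb Ef_{y_i}(\Psi(Z^*_u))$. The vertices of a clique have distinct labels, and their subcubes share a word $u$. Hence their values $q_i$ sum to at most 1, and $q$ is a fractional packing of $C_G$. In the same way as above,
$$\mathcal A(f,\mu,r)\le\sum_i\omega_i\min_{u\in F_i}\mathbb Ef_{y_i}(\Psi(Z_{i,u}))\le\omega^Tq+d^{-c}\le\mathrm{FP}(C_G,\omega)+d^{-c}.\qquad∎$$

### C.5 Proof of Corollary 5.2

There is a triangle-free graph $G_0$, on some number $n_0$ of vertices, whose independent sets have size at most $\delta n_0/2$ (Erdős, 1961). Let $G$ have vertex set $V(G_0)\times[K]$ and uniform weights. The vertex $(v,j)$ has label $j$. It is adjacent to $(v',j')$ when $vv'$ is an edge of $G_0$ and $j\ne j'$. A triangle of $G$ would project to a triangle of $G_0$, so $G$ is triangle-free.

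In an independent set of $G$, the vertices $v$ that occur with at least two labels form an independent set of $G_0$. Hence every independent set of $G$ has at most $n_0+(K-1)\delta n_0/2$ elements, and $\mathrm{IP}(G,\omega)\le1/K+\delta/2$. Applying Theorem 5.1 with $c\to\infty$ along increasing dimensions gives b).

For a), the clique $Q(z)$ from Appendix C.4 has at most two elements. Choose one of them with a single coin and output its label, or output 1 if $Q(z)$ is empty. On the $\epsilon$-ball of a data point coming from $i$, we have $i\in Q(z)$, so the answer is correct with probability at least $1/2$. At the data point itself, properties 1 and 2 give $u(z)=u_i$. Hence $Q(z)=\{i\}$, and the answer is always correct. ∎
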